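# Cube-Root Rates in Bayesian Nonparametric Mean-Covariance Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariance regression model of Fox and Dunson (2015) uses one matrix of predictor-dependent factor loadings to describe both the mean and the covariance of a $p$-variate response. We show that this economy can cost a power of the sample size $n$. We keep the prior as proposed, with fixed truncation levels. The data follow an analytic low-rank-plus-diagonal model that has fewer factors than are fitted and a mean outside the span of its loadings. The simplest case is an analytic mean observed in independent noise.

If $p\to\infty$, $p\log^3n=o(n)$, and the signal is spread over the coordinates, the posterior for the covariance contracts at the exact rate $(p/n)^{1/3}$. We identify the entire leading error: the posterior adds to the true covariance a multiple of the outer product of the true mean, with a profile given by a nonlinear integral equation. For independent noise and means bounded away from zero, credible intervals then declare almost every correlation nonzero. For fixed $p$, the exact rate is $n^{-1/3}$ under a rank condition that can hold with as many as $p-1$ fitted factors. The cause is the unit prior variance of the latent factor means. Raising that variance to $n$ preserves conjugacy and gives the parametric rate $(p/n)^{1/2}$ up to logarithms.

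**Keywords:** covariance regression, Gaussian process, latent factor model, lower bound, posterior contraction

## 1. Introduction

Many multivariate time series have a pronounced trend, and the scientific question is how their fluctuations about it are correlated. Regional influenza rates, for example, rise together each winter. Whether their departures from the seasonal curve also move together is a separate question. A joint model for the mean and covariance should keep the two apart.

Fox and Dunson (2015) model a response $y\in\Re^p$ at a predictor value $x$ as Gaussian with

$$\mu(x)=\Lambda(x)\psi(x),\qquad \Sigma(x)=\Lambda(x)\Lambda(x)'+\Sigma_0. \tag{1}$$

Here $\Lambda(x)$ is a $p\times k$ loadings matrix, $\psi(x)$ is the mean of the latent factors, and $\Sigma_0$ is diagonal. Reusing $\Lambda$ in the mean avoids a separate $p$-dimensional regression. The components of $\psi$ receive Gaussian process priors whose variance is set to one on grounds of identifiability. Fox and Dunson study the support of the prior and leave posterior rates, including rates with growing $p$, as an open direction.

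The scale of $\psi$ is not redundant, however. Replacing $(\Lambda,\psi)$ by $(\Lambda/t,t\psi)$ preserves the mean but changes the covariance. For a heuristic, suppose the true covariance is $I_p$ and the true mean has $|\mu^*|^2\approx p$. Fitting this mean with $|\psi|\approx t$ adds a spike of size $p/t^2$ to the covariance. The spike costs about $np^2/t^4$ in log likelihood, while the size of $\psi$ costs about $t^2$ in log prior probability. The two costs balance when the spike has size $(p/n)^{1/3}$.

The posterior has many other ways to fit the data. It can use additional factors, rotate them with $x$, lower the entries of $\Sigma_0$, or exploit the heavy tails of the loadings prior. We prove that these do not remove the spike. Under the assumptions of Section 2, which include an analytic truth and fixed truncation levels, we obtain the following.

1. *An exact limit in growing dimension.* If the true mean leaves the span of the true loadings, $p\to\infty$ and $p\log^3 n=o(n)$, the posterior concentrates around an explicit incorrect covariance at distance of order $(p/n)^{1/3}$ from the truth. Its spread is of smaller order.
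2. *An exact rate in fixed dimension.* Under a row-deletion condition, the rate is $n^{-1/3}$. For some truths this happens whenever the fitted rank is below $p$, and a nearly parametric rate returns at rank $p$.
3. *A repair.* Prior variance $\sqrt{n/p}$ for $\psi$ restores the parametric rate up to logarithms. In the settings of the two lower bounds, a variance of this order is also necessary, again up to logarithms.

Several earlier ideas are related. MacKinlay and Pástor (2000) use the fact that a factor omitted from an asset pricing model places the outer product of the unexplained mean in the residual covariance. This is the algebra behind our limit. The Gaussian tail of $\psi$ makes the prior behave like a non-local prior (Johnson and Rossell, 2010), for which Rossell and Telesca (2017) find $n^{-1/4}$ rates at null coefficients in regular parametric models. Lan et al. (2020) report a simulation in which the shared loadings in (1) give a poor fit. For static factor models, Pati et al. (2014) prove contraction rates, and Ma and Liu (2022) describe an inflation of the loadings caused by diffuse priors on them. To our knowledge, neither the cube-root rate nor the limit has been obtained for (1).

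Our proofs use the testing framework of Ghosal and van der Vaart (2007). The fixed-dimensional lower bound compares prior masses in the manner of Castillo (2008). The exact limit requires more: the bounds on the numerator and denominator of the posterior must have matching leading constants.

Section 2 specifies the prior and the data. Section 3 states the results, Section 4 treats independent noise, and Section 5 discusses their scope. Proofs are in the appendices.

## 2. Mean-Covariance Regression Priors

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

### 2.1 Model and Prior Specification

The observations $y_i\sim \mathrm N_p(\mu(x_i),\Sigma(x_i))$, $i=1,\dots,n$, are independent, with nonrandom $x_i\in\mathcal X=[0,1]^q$. The functions $\mu$ and $\Sigma$ are given by (1), with $\Lambda(x)=\Theta\xi(x)$ for a $p\times L$ matrix $\Theta$ and an $L\times k$ array of functions $\xi$.

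Under the prior $\Pi$, independently,

$$\xi_{lh}\sim \mathrm{GP}(0,c),\qquad \psi_h\sim\mathrm{GP}(0,v\,c_\psi),\qquad \sigma_j^{-2}\sim\mathrm{Ga}(a_\sigma,b_\sigma),$$

where $c(x,x')=e^{-\kappa|x-x'|^2}$, $c_\psi(x,x')=e^{-\kappa_\psi|x-x'|^2}$, and $\Sigma_0=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)$. Independently of these, $\Theta$ has the multiplicative gamma prior of Bhattacharya and Dunson (2011):

$$\theta_{jl}\sim \mathrm N(0,\phi_{jl}^{-1}\tau_l^{-1}),\qquad \phi_{jl}\sim\mathrm{Ga}(\gamma/2,\gamma/2),\qquad \tau_l=\prod_{h\le l}\delta_h,$$

with $\delta_1\sim\mathrm{Ga}(a_1,1)$ and $\delta_h\sim\mathrm{Ga}(a_2,1)$ for $h\ge2$.

The truncation levels $k,L$ and the positive hyperparameters are fixed, except that $v\in[1,n]$ may depend on $n$. The prior of Fox and Dunson is the case $v=1$. We write $\Pi_n$ for the posterior and $\mathbb H$ for the reproducing kernel Hilbert space of $c_\psi$.

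### 2.2 Data-Generating Process

The dimension $p$ may depend on $n$, subject throughout to $p\log n=o(n)$.

**Assumption 2.1** *The empirical distribution of the design converges weakly to a distribution $\nu$ with support $\mathcal X$. The design contains a product of $q$ sets, each having at least $n^{1/(q+1)}$ points separated by at least $1/n$.*

Regular grids satisfy this assumption, as do many irregular designs. Its second part is used only to control the heavy tails of $\Theta$.

**Assumption 2.2** *The data are independent Gaussian vectors with*

$$\mu^*(x)=\Theta^*m^*(x),\qquad \Sigma^*(x)=\Lambda^*(x)\Lambda^*(x)'+\Sigma_0^*,\qquad \Lambda^*(x)=\Theta^*\xi^*(x).$$

*The functions $m^*:\mathcal X\to\Re^{L_0}$ and $\xi^*:\mathcal X\to\Re^{L_0\times r}$ are fixed and real analytic on a neighborhood of $\mathcal X$, and $\xi^*(x)$ has rank $r$ throughout $\mathcal X$. Here $0\le r<k$ and $1\le L_0\le L$. Uniformly in $n$, the entries of $\Theta^*$ are bounded and the diagonal matrix $\Sigma_0^*$ has diagonal entries bounded away from zero and infinity. Finally, $\Theta^{*\prime}(\Sigma_0^*)^{-1}\Theta^*=pI_{L_0}$.*

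For fixed $p$, the last condition is a choice of basis. For growing $p$, together with boundedness, it spreads the signal over the coordinates.

The part of the mean that the true loadings cannot express is measured by the continuous function

$$w(x)=\min_{\beta\in\Re^r}|m^*(x)-\xi^*(x)\beta|^2. \tag{2}$$

When $r=0$, the errors are independent and homoscedastic, and $w=|m^*|^2$.

### 2.3 Distances

We standardize errors by the true covariance and, as in Hellinger distance, bound the contribution of each observation.

**Definition 1** *With $\Sigma_i^*=\Sigma^*(x_i)$, let*

$$d(\Sigma,\tilde\Sigma)^2=\frac1n\sum_{i=1}^n 1\wedge\big\|(\Sigma_i^*)^{-1/2}\{\Sigma(x_i)-\tilde\Sigma(x_i)\}(\Sigma_i^*)^{-1/2}\big\|_F^2,$$

$$d(\mu,\tilde\mu)^2=\frac1n\sum_{i=1}^n 1\wedge\big|(\Sigma_i^*)^{-1/2}\{\mu(x_i)-\tilde\mu(x_i)\}\big|^2.$$

*Define $d_{\rm op}(\Sigma,\tilde\Sigma)$ in the same way using the operator norm.*

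These distances satisfy the triangle inequality, and $d_{\rm op}\le d$. Our upper bounds hold for $d$ and our lower bounds hold for $d_{\rm op}$.

## 3. Properties of the Posterior

Assumptions 2.1 and 2.2 are in force from now on. Limits of posterior probabilities are in probability under the true distribution. Put

$$\epsilon_n=\Big(\frac{p}{nv}\Big)^{1/3},\qquad H_n=p\log n+(\log n)^{2(q+1)^2},\qquad \rho_n=\Big(\frac{H_n}{n}\Big)^{1/2}.$$

Up to logarithms, $\rho_n$ is the parametric rate for the $p$ variances in $\Sigma_0$ alone. When $v=1$, the condition $\rho_n=o(\epsilon_n)$ used below is equivalent to $p\log^3n=o(n)$.

### 3.1 Rates of Contraction

**Theorem 2** *There is a constant $M$ such that*

$$\Pi_n\big\{d(\Sigma,\Sigma^*)+d(\mu,\mu^*)>M(\epsilon_n+\rho_n)\big\}\to0.$$

*In particular, the posterior contracts at rate $\rho_n$ when $\sqrt{n/p}\le v\le n$.*

Thus one spare factor suffices for consistency, even when the true mean is outside the span of the true loadings. The next theorem shows that the term $\epsilon_n$ cannot be removed. Write $\bar k=\min(k,L)$ for the largest rank available to $\Lambda(x)$.

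**Theorem 3** *Let $p$ and the truth be fixed.*

*(a) Suppose that $\rho_n=o(\epsilon_n)$ and $p>r+\bar k$. Suppose also that, at some $x_0\in\mathcal X$, the matrix $[\Lambda^*(x_0)\ \ \mu^*(x_0)]$ has rank $r+1$ after deletion of any $r+\bar k$ rows. Then, for some $\eta>0$,*

$$\Pi_n\{d_{\rm op}(\Sigma,\Sigma^*)<\eta\epsilon_n\}\to0.$$

*(b) Suppose that $r=0$, $\bar k\ge p$, and every coordinate of $\mu^*$ belongs to $\mathbb H$. Then Theorem 2 holds with $\epsilon_n+\rho_n$ replaced by $\rho_n$, even for $v=1$.*

For $r=0$, the rank condition says only that $\mu^*(x_0)$ has more than $\bar k$ nonzero coordinates. Consider $\Sigma^*=I_p$ and $\mu_j^*(x)=e^{-\kappa_\psi|x|^2}$ for every $j$. With $v=1$, the exact rate is $n^{-1/3}$ for every $1\le\bar k\le p-1$. The rate is $n^{-1/2}$ up to logarithms for $\bar k\ge p$. At this truth, any reduction of rank loses the parametric rate.

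### 3.2 The Limit in Growing Dimension

When $p\to\infty$, the leading error is deterministic. Its dependence on $x$ is described by the following function.

**Lemma 4** *If $w\not\equiv0$, there is a unique positive continuous function $f$ on $\mathcal X$ such that*

$$f(x)=\int c_\psi(x,x')\,\frac{w(x')^2}{f(x')^5}\,d\nu(x'). \tag{3}$$

*It belongs to $\mathbb H$, and*

$$B:=\|f\|_{\mathbb H}^2=\int\frac{w^2}{f^4}\,d\nu\ \ge\ \Big(\int w^2\,d\nu\Big)^{1/3}. \tag{4}$$

We can now state the main result.

**Theorem 5** *Suppose that $w\not\equiv0$, $p\to\infty$ and $\rho_n=o(\epsilon_n)$. With $f$ as in (3), define*

$$\Sigma^\circ(x)=\Sigma^*(x)+\frac{\mu^*(x)\mu^*(x)'}{(nvp^2)^{1/3}f(x)^2}. \tag{5}$$

*Then, for every $\eta>0$,*

$$\Pi_n\big\{d(\Sigma,\Sigma^\circ)+d(\mu,\mu^*)>\eta\epsilon_n\big\}\to0.$$

*Moreover, $d(\Sigma,\Sigma^*)/\epsilon_n$ and $d_{\rm op}(\Sigma,\Sigma^*)/\epsilon_n$ both converge to $\sqrt B$ in posterior probability.*

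In words, the posterior learns the mean and then counts a small multiple of it again as covariance. Its uncertainty is negligible compared with this error.

**Remark 6** *The limit (5) does not involve $k$, $L$, the bandwidth $\kappa$, or the shrinkage hyperparameters. Changing their fixed values has no effect at leading order. The bandwidth $\kappa_\psi$ does affect $f$, but the lower bound in (4) is the same for every $\kappa_\psi$.*

## 4. Example: A Common Trend in Independent Noise

Take $v=1$. Suppose that all $p$ series follow one positive analytic curve $m^*$ and have independent standard normal errors. Assumption 2.2 holds with $r=0$, $L_0=1$ and $\Theta^*=(1,\dots,1)'$. Every off-diagonal entry of (5) is

$$(np^2)^{-1/3}\,m^*(x)^2/f(x)^2.$$

These entries are small, but the posterior is confident about their signs.

**Corollary 7** *Under the conditions of Theorem 5, suppose that $r=0$ and that $|\mu_j^*(x)|$ is bounded away from zero uniformly in $j$, $x$ and $n$. Form equal-tailed credible intervals, at any fixed level below one, for all $\Sigma_{jl}(x_i)$ with $j\ne l$. The proportion of intervals containing the true value zero tends to zero in probability.*

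The corollary applies even to i.i.d. $\mathrm N_p((1,\dots,1)',I_p)$ data. For these data, the spurious covariance also changes with $x$. Indeed, the right side of (3) is analytic on $\Re^q$ and vanishes at infinity, so it cannot be a positive constant on $\mathcal X$.

## 5. Discussion

Sharing loadings between the mean and covariance is compatible with nearly parametric rates, provided the latent means are allowed to be large. Setting $v=n$ achieves this under our assumptions. In the Gibbs sampler of Fox and Dunson, the only change is to multiply the prior Gram matrix of $\psi$ by $n$.

The effect requires a mean outside the span of the true loadings. Neither simulation in Fox and Dunson (2015) has this feature, since one draws the truth from (1) and the other has mean zero. We draw no conclusion about their influenza findings. The values $n=370$ and $p=183$ are far from our asymptotic regime, and their exploratory analysis gives separate evidence of changing correlations.

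Our results concern complete data, analytic truths and fixed truncation levels. They do not cover the nested Gaussian process priors of Durante et al. (2014), whose variances are random. For fixed $p$, we have determined the rate but not the leading constant. In that case, adjustments of $\Sigma_0$ can absorb a fixed fraction of the spike.

## Appendix A: Proofs of Theorems and Lemmas

Dividing each coordinate by its true idiosyncratic standard deviation, we take $\Sigma_0^*=I_p$. This preserves the distances and formula (5). It rescales the prior variables $\theta_{jl}$ and $\sigma_j$ by factors bounded away from zero and infinity, which changes only constants below. Now $\Theta^{*\prime}\Theta^*=pI$ and $\|\Lambda^*\|+|\mu^*|\le C\sqrt p$.

Throughout, $n$ is sufficiently large, $C$ denotes a constant independent of $n$, and $\epsilon=\epsilon_n$. Put $t^2=p/\epsilon$, so that

$$t^2/v=n\epsilon^2,\qquad 1\le t\le n^{2/3}.$$

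Let $P^*$ and $E^*$ refer to the truth. For $\vartheta=(\Theta,\xi,\psi,\Sigma_0)$, let $\ell_i(\vartheta)$ be the log likelihood ratio of observation $i$ against the truth, and let $I_n=\int e^{\sum_i\ell_i}\,d\Pi$. Since $E^*|y_i|^2\le Cp$, the event $E_n=\{\max_i|y_i|\le n\}$ has probability at least $1-Cp/n$.

Define the standardized errors

$$\Delta_i=(\Sigma_i^*)^{-1/2}\Sigma(x_i)(\Sigma_i^*)^{-1/2}-I,\qquad e_i=(\Sigma_i^*)^{-1/2}\{\mu(x_i)-\mu^*(x_i)\}.$$

For fixed $\alpha\in(0,1/2]$, a Gaussian integral gives

$$-\frac1\alpha\log E^*e^{\alpha\ell_i}=\operatorname{tr}G_\alpha(\Delta_i)+\frac{1-\alpha}{2}\,e_i'\{I+(1-\alpha)\Delta_i\}^{-1}e_i, \tag{6}$$

where $G_\alpha(z)=[\log\{1+(1-\alpha)z\}-(1-\alpha)\log(1+z)]/(2\alpha)$. Let $R_i(\vartheta)$ be the minimum of (6) and $1$. For an absolute constant $c_0>0$,

$$R_i\ge c_0\{1\wedge(\|\Delta_i\|_F^2+|e_i|^2)\}, \tag{7}$$

$$R_i\ge\frac{1-3\alpha}{4}(\|\Delta_i\|_F^2+|e_i|^2)\qquad\text{if }\|\Delta_i\|_F^2+|e_i|^2\le\alpha^2. \tag{8}$$

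For (7), note that (6) is nonincreasing in $\alpha$ by Jensen's inequality, and that $G_{1/2}(z)$ is at least a constant times $1\wedge z^2$. If $\|\Delta_i\|>1$, the trace term suffices. Otherwise, the mean term at $\alpha=1/2$ is at least $|e_i|^2/6$. For (8), use

$$G_\alpha'(z)=\frac{(1-\alpha)z}{2(1+z)\{1+(1-\alpha)z\}},\qquad \frac{1-\alpha}{(1+\alpha)^2}\ge1-3\alpha.$$

The following two lemmas are proved in Appendix B.

**Lemma 8** *Fix $\alpha\in(0,1/2]$ and a sequence $Q_n$ with $H_n\le Q_n=o(n)$. Suppose that $P^*(I_n\ge e^{-D_n})\to1$ for a deterministic $D_n=O(Q_n)$. There is a deterministic $K_n=O(p\log n)+o(Q_n)$ such that $\Pi_n(\mathcal B_n)\to0$ for any nonrandom measurable sets $\mathcal B_n$ satisfying*

$$e^{D_n+K_n}\int_{\mathcal B_n}e^{-\sum_iR_i}\,d\Pi\to0.$$

**Lemma 9** *Let $\vartheta^\circ=(\Theta^\circ,\xi^\circ,\psi^\circ,\Sigma_0^\circ)$ depend on $n$. Suppose that the entries of $\Theta^\circ$, $\Sigma_0^\circ$ and $(\Sigma_0^\circ)^{-1}$ are uniformly bounded. Suppose that each entry of $\xi^\circ$ is a number in $[0,1]$ times a fixed function analytic near $\mathcal X$, and that $\psi^\circ\in\mathbb H^k$ has $\sup_x|\psi^\circ(x)|\le n$. Then, on $E_n$,*

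$$\log I_n\ge\sum_i\ell_i(\vartheta^\circ)-\frac1{2v}\sum_h\|\psi_h^\circ\|_{\mathbb H}^2-CH_n.$$

We first apply Lemma 9 to a parameter that carries the mean in a spare factor.

**Lemma 10** *Let $f\in\mathbb H$ be any fixed strictly positive function, and put*

$$\lambda_i=\frac{\epsilon\,\mu^*(x_i)'(\Sigma_i^*)^{-1}\mu^*(x_i)}{p\,f(x_i)^2}.$$

*Then $\lambda_i\le C\epsilon$ and, with probability tending to one,*

$$\log I_n\ge-\frac14\sum_i\lambda_i^2-\frac12n\epsilon^2\|f\|_{\mathbb H}^2-CH_n-o(n\epsilon^2+H_n).$$

**Proof** Take

$$\Lambda^\circ=[\Lambda^*\ \ \mu^*/(tf)\ \ 0],\qquad \psi_{r+1}^\circ=tf,\qquad \Sigma_0^\circ=I,$$

with the other components of $\psi^\circ$ zero. Elements of $\mathbb H$ are analytic, so Lemma 9 applies with $\Theta^\circ=[\Theta^*\ \ 0]$. Its Hilbert norm term equals $n\epsilon^2\|f\|_{\mathbb H}^2/2$.

This parameter has mean $\mu^*$. Its standardized covariance error $\Delta_i^\circ$ has rank at most one and trace $\lambda_i$, and $\lambda_i\le C\epsilon$ because $|\mu^*|^2\le Cp$. Hence

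$$\sum_i\ell_i(\vartheta^\circ)=\frac12\sum_i\Big\{\frac{\lambda_i}{1+\lambda_i}\chi_i^2-\log(1+\lambda_i)\Big\},$$

with independent standard normal $\chi_i$. The expectation is $-\frac14\sum_i\lambda_i^2+O(n\epsilon^3)$, and the variance is $O(n\epsilon^2)$. Chebyshev's inequality completes the proof. ■

**Proof [Proof of Theorem 2]** Take $\alpha=1/2$ and $Q_n=n\epsilon^2+H_n$. Lemma 10 with $f=c_\psi(\cdot,0)$ permits $D_n=O(Q_n)$. On the set in the theorem, (7) gives $\sum_iR_i\ge c_0M^2Q_n/4$. Apply Lemma 8 with $M$ large. ■

The lower bounds start from the Cauchy–Schwarz inequality

$$|u'\mu|\le|\Lambda'u|\,|\psi|. \tag{9}$$

To use it, we must limit how much of $|\Lambda'u|^2$ can be cancelled by lowering $\Sigma_0$.

**Lemma 11** *Let $p>r+\bar k$, and let $J$ index the $r+\bar k$ smallest diagonal entries of $\Sigma_0$. Fix a design point and omit it from the notation. If $\Lambda^{*\prime}u=0$ and $u_j=0$ for $j\in J$, then*

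$$|\Lambda'u|^2\le u'\Delta u+\min\big\{\|\Delta\|\,|u|^2,\ \|\Delta\|_F\|u\|_4^2\big\},$$

*where $\|u\|_4^4=\sum_ju_j^4$. Also, $u'\mu=u'\mu^*+u'e$.*

**Proof** Put $F=I-\Sigma_0$. Every $u\in\ker\Lambda^{*\prime}$ is fixed by $(\Sigma^*)^{-1/2}$. This gives the last assertion and the identity

$$|\Lambda'u|^2=u'\Delta u+u'Fu. \tag{10}$$

The subspace $\ker\Lambda^{*\prime}\cap\ker\Lambda'$ has codimension at most $r+\bar k$. By (10), the compressions of $F$ and $-\Delta$ to this subspace coincide. By Cauchy interlacing, the $(j+r+\bar k)$th largest eigenvalue of $F$ is at most the $j$th largest eigenvalue of that compression. Therefore

$$\max_{j\notin J}(F_{jj})_+\le\|\Delta\|,\qquad \sum_{j\notin J}(F_{jj})_+^2\le\|\Delta\|_F^2.$$

Apply these bounds to $u'Fu=\sum_{j\notin J}F_{jj}u_j^2$, using Cauchy–Schwarz for the second. ■

**Proof [Proof of Theorem 3]** (a) There are finitely many sets $J$ of size $r+\bar k$, and singular values are continuous. Hence there are a neighborhood $O$ of $x_0$ and $c_1\in(0,1)$ with the following property. For each $x\in O$ and each $J$, some unit vector $u$ vanishes on $J$ and satisfies $\Lambda^*(x)'u=0$ and $u'\mu^*(x)\ge2c_1$. By Assumption 2.1, $O$ contains at least $3c_2n$ design points for some $c_2>0$.

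Jensen's inequality gives

$$\int\exp\Big\{\frac1{4nv}\sum_i|\psi(x_i)|^2\Big\}\,d\Pi\le2^{k/2}.$$

The event $n^{-1}\sum_i|\psi(x_i)|^2>Mt^2$ thus has prior probability at most $2^{k/2}e^{-Mn\epsilon^2/4}$. Apply Lemma 8 as in the proof of Theorem 2, noting that $Q_n=O(n\epsilon^2)$ and $R_i\ge0$. For large $M$, the event has vanishing posterior probability.

With posterior probability tending to one, therefore, at most $c_2n$ indices have $|\psi(x_i)|^2>Mt^2/c_2$. By Theorem 2, we may also assume that at most $c_2n$ have $|e_i|>c_1$. At least $c_2n$ design points in $O$ remain. At each of them, (9) and Lemma 11 give

$$c_1^2\le(u'\mu)^2\le2\|\Delta_i\|\,Mt^2/c_2.$$

Since $t^2=p/\epsilon$ and $p$ is fixed, $\|\Delta_i\|$ is at least a constant times $\epsilon$ at these points. This proves (a).

(b) The parameter with $\Lambda^\circ=[I_p/\sqrt2\ \ 0]$, $\psi^\circ=(\sqrt2\,\mu^{*\prime},0)'$ and $\Sigma_0^\circ=I_p/2$ reproduces the truth. Lemma 9 gives $I_n\ge e^{-CH_n}$ on $E_n$. Repeat the proof of Theorem 2 with $Q_n=H_n$. ■

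**Proof [Proof of Lemma 4]** Write $Tf$ for the right side of (3). The functions $\int c_\psi(\cdot,x')\,d\pi(x')$, with $\pi$ a probability measure on $\mathcal X$, form a compact convex subset of $C(\mathcal X)$. They take values in $[e^{-q\kappa_\psi},1]$.

The map $g\mapsto Tg/\int w^2g^{-5}d\nu$ sends this set continuously into itself. By Schauder's theorem, $Tg=ag$ for some $g$ in the set and some $a>0$. Then $f=a^{1/6}g$ solves (3).

Every positive continuous solution belongs to $\mathbb H$ and satisfies $\langle f,g\rangle_{\mathbb H}=\int w^2f^{-5}g\,d\nu$ for all $g\in\mathbb H$. Taking $g=f$ gives the equality in (4). For two solutions,

$$\|f_1-f_2\|_{\mathbb H}^2=\int w^2(f_1^{-5}-f_2^{-5})(f_1-f_2)\,d\nu\le0,$$

which proves uniqueness. Finally, $c_\psi(x,x)=1$ implies $f\le\sqrt B$, so $B\ge B^{-2}\int w^2d\nu$. ■

Equation (3) supplies a weight for which the prior has the following exponential moment.

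**Lemma 12** *Let $f$ solve (3), and put $\omega=w^2/f^6$. For fixed $\alpha\in(0,1/6]$,*

$$\int\exp\Big\{\frac{1-3\alpha}{2nv}\sum_i\omega(x_i)|\psi(x_i)|^2\Big\}\,d\Pi=O(1).$$

**Proof** Let $W$ be the positive semidefinite matrix with entries $n^{-1}\omega(x_i)^{1/2}c_\psi(x_i,x_j)\omega(x_j)^{1/2}$. Its eigenvalues are those of the nonnegative matrix with entries $n^{-1}c_\psi(x_i,x_j)\omega(x_j)f(x_j)/f(x_i)$.

By (3), weak convergence of the design and equicontinuity of the kernel, the row sums of the latter matrix tend uniformly to one. Thus $\|W\|\le1+o(1)$. Also, $\operatorname{tr}W\le\sup\omega$. The integral equals $\det\{I-(1-3\alpha)W\}^{-k/2}$, which is therefore bounded. ■

**Proof [Proof of Theorem 5]** Let $g(x)$ be the component of $m^*(x)$ orthogonal to the columns of $\xi^*(x)$. Put $z=\Theta^*g/\sqrt p$ and $b=w/f^2$. Then

$$|z|^2=w,\qquad \Lambda^{*\prime}z=0,\qquad z'\mu^*=\sqrt p\,w,\qquad \max_j|z_j|\le Cp^{-1/2}.$$

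*Step 1: the denominator.* We have $\mu^*=\sqrt p\,z+\Lambda^*\beta$ with $\beta(x)$ bounded, and $\|(\Sigma^*)^{-1/2}\Lambda^*\|\le1$. The standardized error of (5) therefore satisfies

$$\big\|\Delta^\circ/\epsilon-zz'/f^2\big\|_F\le Cp^{-1/2} \tag{11}$$

at every design point. In particular, $n^{-1}\sum_i\lambda_i^2=(B+o(1))\epsilon^2$, and

$$d(\Sigma^\circ,\Sigma^*)=d_{\rm op}(\Sigma^\circ,\Sigma^*)=(\sqrt B+o(1))\epsilon.$$

The last assertion of the theorem thus follows from the first.

Take $Q_n=n\epsilon^2+H_n$, and recall that $H_n=o(n\epsilon^2)$. By Lemma 10 and (4), for each fixed $\alpha$ we may use Lemma 8 with

$$D_n+K_n=\big(\tfrac34B+o(1)\big)n\epsilon^2. \tag{12}$$

*Step 2: a pointwise inequality.* We claim that there are constants $c_3,C_3>0$, independent of $\alpha$, with the following property. For each fixed $\alpha\le1/6$ and all large $n$, every parameter and every design point satisfy

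$$R+\frac{1-3\alpha}{2nv}\,\omega|\psi|^2\ \ge\ \frac34b^2\epsilon^2-C_3\alpha\epsilon^2+c_3\big\{1\wedge(\|\Delta-\Delta^\circ\|_F^2+|e|^2)\big\}. \tag{13}$$

Suppose first that $\|\Delta\|_F^2+|e|^2>\alpha^2$. Since $\epsilon\to0$, half of the bound (7) exceeds $\frac34b^2\epsilon^2$. Since $\|\Delta^\circ\|_F\le C\epsilon$, we also have

$$\|\Delta-\Delta^\circ\|_F^2+|e|^2\le3(\|\Delta\|_F^2+|e|^2).$$

The other half of (7) now gives (13), provided $c_3\le c_0/6$.

Suppose next that $\|\Delta\|_F^2+|e|^2\le\alpha^2$. Let $J$ be as in Lemma 11. Obtain $\tilde z$ and $\tilde\Lambda$ from $z$ and $\Lambda^*$ by setting their rows in $J$ to zero. Uniformly in $J$ and $x$,

$$|\tilde z-z|\le Cp^{-1/2},\qquad |\tilde\Lambda'\tilde z|\le Cp^{-1/2},\qquad \tilde\Lambda'\tilde\Lambda\succeq(p/C)I_r.$$

Let $u$ be the projection of $\tilde z$ onto $\ker\tilde\Lambda'$, with $u=\tilde z$ when $r=0$. Then $u$ meets the conditions of Lemma 11, and $|u-z|\le Cp^{-1/2}$. Consequently,

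$$\|u\|_4^2\le Cp^{-1/2},\qquad u'\mu=\sqrt p\,w+O(1).$$

Put $Z=\Delta/\epsilon$, $X=|\Lambda'u|^2/\epsilon$ and $Y=|\psi|^2/t^2$. Lemma 11 and (9) give

$$X\le z'Zz+Cp^{-1/2}\|Z\|_F,\qquad \sqrt{XY}\ge w-Cp^{-1/2}.$$

By the arithmetic-geometric mean inequality,

$$\frac{X}{2f^2}+\frac{\omega Y}{2}\ge\frac{w}{f^4}\sqrt{XY}\ge b^2-Cp^{-1/2}.$$

Combining these bounds with the identity

$$\frac14\|Z\|_F^2=\frac14\|Z-zz'/f^2\|_F^2+\frac{z'Zz}{2f^2}-\frac{b^2}{4}$$

yields

$$\frac14\|Z\|_F^2+\frac{\omega Y}{2}\ge\frac34b^2+\frac14\|Z-zz'/f^2\|_F^2-Cp^{-1/2}(1+\|Z\|_F).$$

Now $\|Z\|_F\le C+\|Z-zz'/f^2\|_F^2$. Together with (11), this shows that for large $p$ the right side is at least

$$\frac34b^2+\frac1{10}\|Z-\Delta^\circ/\epsilon\|_F^2-Cp^{-1/2}.$$

Multiply by $(1-3\alpha)\epsilon^2$, and use (8) and $\epsilon^2Y=|\psi|^2/(nv)$. Once $p^{-1/2}\le\alpha$, this gives (13) with $c_3=\min(c_0/6,1/20)$.

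*Step 3: the numerator.* Let $\mathcal B_n$ be the set in the theorem. Sum (13) over $i$, use $n^{-1}\sum_ib(x_i)^2\to B$, and integrate with Lemma 12. This gives

$$\int_{\mathcal B_n}e^{-\sum_iR_i}\,d\Pi\le\exp\Big[-n\epsilon^2\Big\{\frac34B+\frac{c_3\eta^2}{4}-C_3\alpha-o(1)\Big\}\Big].$$

Choose $\alpha$ so that $C_3\alpha<c_3\eta^2/8$. The term $\frac34B$ cancels against (12), and Lemma 8 completes the proof. ■

**Proof [Proof of Corollary 7]** After rescaling, $\Sigma^*=I$, and every entry of $\Delta_i^\circ$ has absolute value at least $c_4\epsilon/p$ for some $c_4>0$. Call $(i,j,l)$, with $j\ne l$, exceptional if

$$\Sigma_{jl}(x_i)\,\mu_j^*(x_i)\,\mu_l^*(x_i)\le0.$$

Each exceptional triple contributes at least $c_4^2\epsilon^2/p^2$ to $\|\Delta_i-\Delta_i^\circ\|_F^2$. Once $c_4\epsilon\le1$, their number is therefore at most $np^2d(\Sigma,\Sigma^\circ)^2/(c_4\epsilon)^2$. By Theorem 5, the posterior expectation of their proportion tends to zero.

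An equal-tailed interval of level $1-\beta$ contains zero only if its triple is exceptional with posterior probability at least $\beta/2$. Averaging over triples proves the result. ■

## Appendix B: Derivation of the Likelihood and Prior Bounds

We first record three standard facts about a squared exponential process $\zeta\sim\mathrm{GP}(0,c)$; compare van der Vaart and van Zanten (2009). They apply equally to $c_\psi$. Expanding $e^{2\kappa\langle x,x'\rangle}$ gives

$$\zeta(x)=e^{-\kappa|x|^2}\sum_{\beta\in\mathbb N^q}Z_\beta\,\frac{(2\kappa)^{|\beta|/2}x^\beta}{\sqrt{\beta!}}, \tag{14}$$

where $|\beta|$ is total degree and the $Z_\beta$ are independent standard normal variables. The functions multiplying $Z_\beta$ form an orthonormal basis of the Hilbert space of $c$, whose norm we write $\|\cdot\|_c$. Let $V_N$ be the span of those with $|\beta|\le N$.

**(G1)** With probability at least $1-Ce^{-n^2/2}$, we have $\|\zeta\|_\infty\le Cn$, and $\zeta$ is within $Cne^{-N}$ of $V_N$ in supremum norm for every $N$.

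This follows by summing (14) on the event that $|Z_\beta|\le n2^{|\beta|}$ for all $\beta$.

**(G2)** For $0<\eta\le1/2$ and $g$ in the Hilbert space,

$$\Pr(\|\zeta-g\|_\infty\le\eta)\ge\exp\{-\|g\|_c^2/2-C\log^{q+1}(1/\eta)\}.$$

For $g=0$, require $|Z_\beta|\le\eta2^{|\beta|}/C$ for every $\beta$. There are $O(\log^q(1/\eta))$ thresholds below one, and each costs $O(\log(1/\eta))$ in log probability. The remaining constraints cost $O(\log^{q-1}(1/\eta))$ in total. The Cameron–Martin formula and symmetry give the bound for general $g$.

**(G3)** On a product set with $m\le n$ points per axis, separated by at least $1/n$, the Gram matrix of $c$ has smallest eigenvalue at least $n^{-Cm}$.

For $q=1$, the first $m$ terms of (14) bound the Gram matrix below by

$$DV\,\mathrm{diag}\{(2\kappa)^j/j!:0\le j<m\}\,V'D.$$

Here $V$ is a Vandermonde matrix and $D=\mathrm{diag}(e^{-\kappa x_i^2})$. The entries of $V^{-1}$ are coefficients of Lagrange polynomials, so their absolute values are at most $(2n)^m$. This proves the bound. For general $q$, take Kronecker products.

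We also use a Lipschitz bound. For fixed $A\ge1$ and $\alpha$, consider the convex region

$$\|\Lambda(x_i)\|\le n^A,\qquad |\psi(x_i)|\le n^2,\qquad n^{-2}\le\sigma_j^2\le n^3\quad(j\le p). \tag{15}$$

On this region, and for $|y_i|\le n$, both $\ell_i$ and $R_i$ are Lipschitz in $(\Lambda(x_i),\psi(x_i),\Sigma_0)$ with constant $n^{O(1)}$. This follows by differentiating the Gaussian log density and (6): we have $p\le n$, and all matrices and inverses that occur have polynomially bounded norm.

**Proof [Proof of Lemma 8]** Put

$$m=\lceil Q_n^{1/(q+1)}\rceil,\qquad s=m\log^2n,\qquad N=\lceil2s\rceil.$$

Since $Q_n\ge(\log n)^{2(q+1)^2}$, we have $N^q\log n=o(Q_n)$. Let $\mathcal F_n$ be the set on which

1. every $\xi_{lh}$ and $\psi_h/\sqrt v$ satisfies the bounds in (G1), and every $\sigma_j^2\ge n^{-2}$;
2. every $\sigma_j^2\le n^3$;
3. $\|\Theta\|\le e^s$.

Write $P_\vartheta$ for the law of the data under $\vartheta$. We repeatedly use the fact that a normal variable with standard deviation $\sigma$ lies in $[-n,n]$ with probability at most $n/\sigma$, whatever its mean.

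*Step 1: parameters outside $\mathcal F_n$.* Condition 1 fails with prior probability at most $e^{-n^2/C}$. If condition 2 fails, then $P_\vartheta(E_n)\le n^{-n/2}$.

Suppose that condition 3 fails, and condition on $\Theta$. If $u$ is a leading left singular vector of $\Theta$, the first entry of $u'\Lambda(x)$ is $\|\Theta\|\zeta(x)$ with $\zeta\sim\mathrm{GP}(0,c)$. Under condition 1, $\|\zeta\|_\infty\le Cn$. Assumption 2.1 supplies a separated product set $\mathcal G$ of $m^q$ design points. Considering $u'y_i$ at these points gives

$$P_\vartheta(E_n)\le\prod_{x\in\mathcal G}\Big(1\wedge\frac{ne^{-s}}{|\zeta(x)|}\Big)\le\prod_{x\in\mathcal G}\Big(\frac{ne^{-s}}{|\zeta(x)|}\Big)^{1/2}.$$

By (G3), the joint density of these values of $\zeta$ is at most $(n^{Cm})^{m^q}$. Integrating the last product against this density over $[-Cn,Cn]^{m^q}$ gives at most

$$(Cn^{Cm+1}e^{-s/2})^{m^q}\le\exp(-Q_n\log^2n/4).$$

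Since $D_n=O(Q_n)$ and $Q_n=o(n)$, the three bounds imply

$$e^{D_n}\int_{\mathcal F_n^c}P_\vartheta(E_n)\,d\Pi\to0. \tag{16}$$

*Step 2: finite nets.* Set $A=2/\alpha+2$. For $S\subset\{1,\dots,n\}$, let $\mathcal F_{n,S}$ contain the parameters in $\mathcal F_n$ for which $\|\Lambda(x_i)\|>n^A$ exactly when $i\in S$. We construct a finite set $\mathcal N_S\subset\mathcal F_{n,S}$ with

$$\log|\mathcal N_S|\le K_n':=C(p+N^q)\log n.$$

It will have the property that each $\vartheta\in\mathcal F_{n,S}$ has a representative in $\mathcal N_S$ whose $\ell_i$ and $R_i$ differ from its own by at most $1/n$, for all $i\notin S$ and all data in $E_n$.

By the Lipschitz bound on (15), it suffices to approximate $\Sigma_0$ and the values $\Lambda(x_i),\psi(x_i)$, $i\notin S$, to a fixed negative power of $n$. Write $\Theta=U\tilde\Theta$, where $U$ has $\min(p,L)$ orthonormal columns. The matrices $U$ and $\Sigma_0$ have $O(p)$ polynomially bounded entries, so covering them contributes $O(p\log n)$.

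By (G1), each entry of $\tilde\Theta\xi$ is within $Cne^{s-N}\le Cne^{-\log^2n}$ of $V_N$. This error is smaller than any fixed power of $1/n$. The entry is also bounded by $n^A$ on $\{x_i:i\notin S\}$.

The restrictions of $V_N$ to these points form a space of dimension at most $(N+1)^q$. In its maximum norm, a ball of radius $2n^A$ is covered by $(6n^A/\eta)^{(N+1)^q}$ balls of radius $\eta\le1$. This contributes $O(N^q\log n)$, and the same argument covers $\psi$. Choosing one parameter from each nonempty cell gives $\mathcal N_S$.

*Step 3: parameters inside $\mathcal F_n$.* Let $\Omega_n$ be the event that $E_n$ holds and that

$$\sum_{i\notin S}\{\ell_i(\vartheta)+R_i(\vartheta)\}\le T_S:=\frac{K_n'+(2|S|+1)\log n}{\alpha}$$

for every $S$ and every $\vartheta\in\mathcal N_S$. By definition, $E^*e^{\alpha(\ell_i+R_i)}\le1$. Markov's inequality therefore gives

$$P^*(E_n\setminus\Omega_n)\le\sum_Sn^{-2|S|-1}=n^{-1}(1+n^{-2})^n\to0.$$

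Fix $\vartheta\in\mathcal F_{n,S}$. The event $\Omega_n$ is contained in

$$\Big\{\sum_{i\notin S}\ell_i(\vartheta)\le T_S+2-\sum_{i\notin S}R_i(\vartheta)\Big\}\cap\big\{|y_i|\le n\text{ for all }i\in S\big\}.$$

These two events are independent under $P_\vartheta$. By change of measure, the first has probability at most $\exp(T_S+2-\sum_{i\notin S}R_i)$. The second has probability at most $n^{(1-A)|S|}=n^{-(2/\alpha+1)|S|}$. As $R_i\le1\le\log n$, we obtain

$$P_\vartheta(\Omega_n)\le\exp\Big\{K_n-\sum_{i=1}^nR_i(\vartheta)\Big\},\qquad K_n=\frac{K_n'+\log n}{\alpha}+2. \tag{17}$$

This $K_n$ has the required order. Finally, Fubini's theorem gives

$$E^*\big[\Pi_n(\mathcal B_n)\,1_{\Omega_n}1\{I_n\ge e^{-D_n}\}\big]\le e^{D_n}\int_{\mathcal B_n}P_\vartheta(\Omega_n)\,d\Pi.$$

The right side tends to zero by (16), (17) and the hypothesis on $\mathcal B_n$. ■

**Proof [Proof of Lemma 9]** Let $\eta=n^{-A'}$ for a large constant $A'$, and put $\Gamma=\exp(\log^2n)$. Consider the event that, entrywise and uniformly on $\mathcal X$,

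$$|\Theta/\Gamma-\Theta^\circ|\le\eta,\qquad |\Gamma\xi-\xi^\circ|\le2\eta,\qquad |\psi-\psi^\circ|\le\eta,\qquad |\Sigma_0-\Sigma_0^\circ|\le\eta.$$

On this event, $\|\Theta\xi-\Theta^\circ\xi^\circ\|\le C\sqrt p\,\eta$. For large $A'$, the Lipschitz bound on (15) gives $\sum_i\ell_i(\vartheta)\ge\sum_i\ell_i(\vartheta^\circ)-1$ on $E_n$. It remains to bound the prior probabilities of the four independent conditions.

For $\Theta$, require $\delta_1\in[\Gamma^{-2},2\Gamma^{-2}]$, and require the other $\delta_h$ and all $\phi_{jl}$ to lie in $[1,2]$. This has probability at least $\exp(-C\log^2n-Cp)$. Conditionally, the entries of $\Theta/\Gamma$ are independent normal variables with variances bounded away from zero and infinity. They meet the first condition with probability at least $e^{-Cp\log n}$.

For an entry $g$ of $\xi^\circ$, the function $e^{\kappa|x|^2}g(x)$ is analytic near the cube, so its Chebyshev expansion converges geometrically. It is therefore within $\eta$ of a polynomial $P$ of degree $O(\log n)$. Since $P$ is bounded on the cube, its coefficients $P_\beta$ have size at most $n^{O(1)}$. By (14),

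$$\|e^{-\kappa|x|^2}P\|_c^2=\sum_\beta\frac{P_\beta^2\,\beta!}{(2\kappa)^{|\beta|}}\le e^{C\log n\log\log n}\le\Gamma^2.$$

Apply (G2) with center $e^{-\kappa|x|^2}P/\Gamma$ and radius $\eta/\Gamma$. The second condition has probability at least $\exp\{-C(\log n)^{2(q+1)}\}$.

Applying (G2) to each $\psi_h/\sqrt v$ bounds the probability of the third condition below by

$$\exp\Big\{-\frac1{2v}\sum_h\|\psi_h^\circ\|_{\mathbb H}^2-C\log^{q+1}n\Big\}.$$

The fourth has probability at least $e^{-Cp\log n}$, because the inverse gamma density is bounded below on compact subsets of $(0,\infty)$. Multiplying the four bounds proves the lemma. ■
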